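# MODIFIED NEWTON TYPE METHODS OF OPTIMAL ORDER $1+\sqrt6$ FOR ALTERNATING FUNCTION AND DERIVATIVE EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct methods with memory for a simple real zero which, after one extra starting evaluation, use one value of $f$ and one value of $f'$ per step. For sufficiently smooth $f$, their $R$-order is at least $1+\sqrt5$ with two stored steps, and this bound tends to $1+\sqrt6$ as more steps are stored. For analytic $f$, a growing memory attains $1+\sqrt6$. We prove that no deterministic method which evaluates $f$ and $f'$ alternately has a higher $R$-order for all analytic $f$, whatever its evaluation points and memory. Four evaluations thus give order $7+2\sqrt6\approx11.899$, against $3.5615$ for the hybrid method of Jain, Bhatta and Jnawali.

*Mathematics Subject Classification.* 65H05.

*Key words and phrases.* Newton method, secant method, methods with memory, Birkhoff interpolation, optimal order.

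## 1. Introduction

Let $\alpha$ be a simple real zero of $f$. The $R$-order of a sequence $x_n\to\alpha$ is the supremum of the $p$ for which $|x_n-\alpha|=O(\gamma^{p^n})$ with some $\gamma\in(0,1)$. Newton's method
$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)}\tag{1.1}$$
obtains order 2 from one value of $f$ and one of $f'$. Reusing earlier values gives orders approaching 3; see [10], [3]. Brent, Winograd and Wolfe [2] proved that 3 cannot be exceeded when $f$ and $f'$ are evaluated at the same points. Recent bounds for such paired evaluations appear in [4] and [11].

McDougall and Wotherspoon [9] evaluate the derivative at a different point:
$$x_n^*=x_n-\frac{f(x_n)}{f'(y_{n-1})},\qquad y_n=\frac{x_n+x_n^*}2,\qquad x_{n+1}=x_n-\frac{f(x_n)}{f'(y_n)}.\tag{1.2}$$
The order is $1+\sqrt2$, as in earlier work of King [8] and Werner [12]. Jain, Bhatta and Jnawali [6] obtained the same order with harmonic and geometric averages. In their main result, the output of (1.2) is renamed $x_n^{**}$ and is followed by the secant step
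$$x_{n+1}=x_n^{**}-\frac{x_n^{**}-x_n^*}{f(x_n^{**})-f(x_n^*)}f(x_n^{**}).\tag{1.3}$$
This raises the order to $3.5615$ at the price of two more function values.

Our first aim is to do without these extra values. In Section 2 we keep the two evaluations of (1.2) and reach orders up to
$$\lambda=1+\sqrt6=3.4494\ldots$$
That well placed derivative nodes can raise the order is an idea of Jarratt [7] and Brent [1], who used it in methods without memory. We know of no earlier method of order greater than 3 that uses one value of $f$ and one of $f'$ per step.

Our second aim is to show that $\lambda$ is the best possible order, on analytic functions, for deterministic methods that alternate between $f$ and $f'$. This is done in Section 3. The closest result is Colbrook's proof [5] of the Kung–Traub conjecture for methods without memory. His argument bounds the gain by a factor 2 per evaluation, hence by 4 per pair. We adapt his way of choosing unfavourable data, and the construction of a single function in [2] and [5]. The sharp constant comes from Lemmas 3.4 and 3.5.

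## 2. Hybrid Methods with Two Evaluations

Let $M$ be an average such that
$$M(a,b)=\tfrac12(a+b)+O((a-b)^2)\quad\text{for } a,b\text{ near }\alpha.\tag{2.1}$$
The arithmetic average qualifies. If $\alpha\ne0$, so do the harmonic average and the geometric average taken with the sign of $a$.

Fix $k\ge2$ and start with $x_0^*=x_0-f(x_0)/f'(x_0)$. For $n\ge0$, put
$$y_n=M(x_n,x_n^*),\qquad m=\min(k,n+1).\tag{2.2}$$
Let $P_n$ be the polynomial of degree at most $2m-1$, and $N_n$ the monic polynomial of degree $2m$, such that
$$P_n(x_j)=f(x_j),\quad P_n'(y_j)=f'(y_j),\quad N_n(x_j)=N_n'(y_j)=0\qquad(n-m<j\le n).\tag{2.3}$$
Define
$$x_{n+1}=\text{the result of three Newton steps for }P_n\text{, started at }x_n,\tag{2.4}$$
$$r_n=\frac{N_n(x_{n+1})}{N_n'(x_{n+1})},\qquad S_n=P_n'(x_{n+1})+\frac{r_nf(x_{n+1})}{r_n^2+(x_{n+1}-x_n)^4},\tag{2.5}$$
$$x_{n+1}^*=x_{n+1}-\frac{f(x_{n+1})}{S_n}.\tag{2.6}$$
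The only new values in a step are $f'(y_n)$ and $f(x_{n+1})$. The method stops if it hits the zero.

The motivation for (2.5) is that $N_n$ has a zero near $x_n^*$, where $P_n$ approximates $f$ especially well. Thus (2.6) imitates the secant step (1.3) without evaluating $f(x_n^*)$. The fourth power guards against very small $r_n$.

**Theorem 2.1.** *Let $k\ge2$, let $f$ be of class $C^{3k+1}$ near its simple zero $\alpha$, and assume (2.1). For $x_0$ sufficiently close to $\alpha$, the method (2.2)–(2.6) is well defined and converges with $R$-order at least $p_k$, the positive root of*
$$p=1+6\sum_{j=1}^{k-1}p^{-j}+4p^{-k}.\tag{2.7}$$
*Here $p_2=1+\sqrt5$, and $p_k$ increases to $1+\sqrt6$.*

In the proofs we move the origin to $\alpha$. Constants $C$ and implied constants depend only on $k$, on (2.1), and on bounds for $1/|f'(\alpha)|$ and for the derivatives of $f$ near $\alpha$. We first study the interpolation problem.

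**Lemma 2.2.** *There is $\delta>0$ with the following property. Let $m\le k$, $h_j=|a_j|>0$, $h_{m+1}=1$, and*
$$h_j\le\delta h_{j+1},\qquad|2b_j-a_j|\le\delta h_j\qquad(1\le j\le m).$$
*Put $\Pi=(h_1\cdots h_m)^2$. Then (2.3), with function nodes $a_j$ and derivative nodes $b_j$, has unique solutions $P,N$. The coefficients of $P$ are bounded, and $f-P=cN+R$ with a bounded constant $c$, where*
$$|N|+h_1|N'|\le C\Pi,\qquad|R|+h_1|R'|\le C\Pi h_1\qquad(|x|\le2h_1),\tag{2.8}$$
$$|N(0)|\le C\Pi\Big(\frac{|2b_1-a_1|}{h_1}+\frac{h_1}{h_2}\Big),\qquad|N'(x)|\ge\frac{\Pi}{Ch_1}\quad(|x|\le\delta h_1).\tag{2.9}$$

*Proof.* For $0\le i<m$, put
$$\omega_i=(x-a_1)^i\prod_j(x-a_j),\qquad q=\sum_{l=0}^mu_lb_{l+1}\cdots b_mx^l,\qquad\kappa_j=\frac{b_j\omega_i'(b_j)}{\omega_i(b_j)}.$$
The condition $(\omega_iq)'(b_j)=0$ reads $b_jq'(b_j)+\kappa_jq(b_j)=0$. After division by $b_j^jb_{j+1}\cdots b_m$, it becomes
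$$(j-1+\kappa_j)u_{j-1}+(j+\kappa_j)u_j=O(\delta\max_l|u_l|).\tag{2.10}$$
We have $\kappa_1=-1-i+O(\delta)$, and $\kappa_j=i+j-2+O(\delta)$ for $j\ge2$. For given $u_m$, the system is therefore a small perturbation of a fixed nonsingular triangular system. Taking $i=0$ and $u_m=0$ proves unique solvability of (2.3). Taking $u_m=1$ gives monic polynomials $G_i=\omega_iq$ of degree $2m+i$ which satisfy the homogeneous conditions. Their coefficients are bounded, and
$$|G_i|+h_1|G_i'|\le C\Pi h_1^i\qquad(|x|\le2h_1).$$

Consider $N=G_0$. The equations (2.10) with $j\ge2$ give $|u_1|\ge1/2$. For $j=1$ the right side is $O(h_1/h_2)$, and
$$1+\kappa_1=\frac{2b_1-a_1}{b_1-a_1}+O(h_1/h_2).$$
Hence $|u_0|\le C(|2b_1-a_1|/h_1+h_1/h_2)$, which proves the first part of (2.9). For $|x|\le\delta h_1$ we have $q'=b_2\cdots b_m(u_1+O(\delta))$ and $q=O(\delta h_1\cdots h_m)$. The second part follows from $N'=\omega_0q'+\omega_0'q$.

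Finally, let $Q$ be the Hermite interpolant of $f$ with simple nodes $a_j$ and double nodes $b_j$. It has bounded coefficients and degree less than $3m$. Moreover,
$$f-Q=\psi\prod_j(x-a_j)(x-b_j)^2,$$
where $\psi$ and $\psi'$ are divided differences of $f$ and so are bounded. Removing leading terms one at a time gives $Q=P+\sum_{i<m}c_iG_i$, with the $c_i$ and the coefficients of $P$ bounded. Take $c=c_0$ and $R=f-Q+\sum_{i\ge1}c_iG_i$. $\square$

*Proof of Theorem 2.1.* Put $e_n=|x_n|$, with $e_n=1$ for $n<0$, and
$$\theta_n=|2y_n-x_n|,\qquad\Pi_n=(e_n\cdots e_{n-k+1})^2.$$
Then $\theta_0\le Ce_0^2$. For small $e_0$ we prove by induction that
$$e_j\le e_{j-1}^{3/2},\qquad\theta_j\le e_je_{j-1}^{1/2}\qquad(j\ge1).\tag{2.11}$$
Assume this for $j\le n$. Lemma 2.2 then applies with $a_j=x_{n+1-j}$ and $b_j=y_{n+1-j}$. Also $e_n^6\le\Pi_n\le e_n^2$, since $e_{n-j}\ge e_n^{(2/3)^j}$.

On $|x|\le2e_n$ we have $P_n-f=O(e_n^2)$, $P_n'-f'=O(e_n)$ and $P_n''=O(1)$. Thus $P_n$ has a zero $\zeta=O(|P_n(0)|)$, and $|x_{n+1}-\zeta|\le Ce_n^8\le C\Pi_ne_n$. By (2.8) and (2.9),
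$$e_{n+1}\le C\Pi_n\Big(\frac{\theta_n}{e_n}+\frac{e_n}{e_{n-1}}\Big)\le C\Pi_n,\qquad P_n(x_{n+1})=O(\Pi_ne_n).\tag{2.12}$$

Write $A=N_n'(x_{n+1})$, $\tau=(x_{n+1}-x_n)^2$ and $\varrho=(r_n^2+\tau^2)^{1/2}$. Then $|A|\asymp\Pi_n/e_n$ and $\tau\asymp e_n^2$. The decomposition $f=P_n+cN_n+R$ gives
$$f(x_{n+1})=A\big(cr_n+O(\tau)\big),\qquad f'(x_{n+1})=P_n'(x_{n+1})+cA+O(\Pi_n).$$
Consequently
$$e_{n+1}\le C|A|\varrho,\qquad|S_n-f'(x_{n+1})|\le C\big(|A|\tau/\varrho+\Pi_n\big)\le Ce_n.$$
Since $A^2\tau\asymp\Pi_n^2$, we obtain
$$|x_{n+1}^*|\le Ce_{n+1}\big(|S_n-f'(x_{n+1})|+e_{n+1}\big)\le C\min(\Pi_n^2,\ e_ne_{n+1}).$$
By (2.1), it follows that
$$\theta_{n+1}\le C\min(\Pi_n^2,\ e_ne_{n+1}).\tag{2.13}$$
Now (2.12) and (2.13) give (2.11) for $j=n+1$. For $n\ge k$ they also give
$$e_{n+1}\le C\Big(e_n\,e_{n-k}^4\prod_{j=1}^{k-1}e_{n-j}^6+e_n^3\,e_{n-1}\prod_{j=2}^{k-1}e_{n-j}^2\Big).\tag{2.14}$$

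For $p>1$, the right side of (2.7) decreases in $p$ and increases with $k$ to $1+6/(p-1)$. Hence $p_k\uparrow\lambda$. For $k=2$ the equation is $(p+1)(p^2-2p-4)=0$. We also have
$$p_k\le3+p_k^{-1}+2\sum_{j=2}^{k-1}p_k^{-j},\tag{2.15}$$
because the right side exceeds $3.3$ for $k=2$, and exceeds $3+\lambda^{-1}+2\lambda^{-2}>3.45$ for $k\ge3$.

Put $H_n=\max(1,2C)e_n$. By (2.14), $H_{n+1}$ is at most the larger of the two monomials there, evaluated at the $H_j$. Choose $\gamma<1$ with $H_j\le\gamma^{p_k^j}$ for $j\le k$. By (2.7) and (2.15), this inequality persists for all $j$. $\square$

The limiting order can itself be reached.

**Theorem 2.3.** *There is a sequence $k(n)$, independent of $f$, with the following property. Use the arithmetic average, and take $k=k(n)$ at step $n$. If $f$ is analytic near its simple zero $\alpha$ and $x_0$ is sufficiently close to $\alpha$, then the method has $R$-order at least $1+\sqrt6$.*

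*Proof.* Let $B_k=((3k+1)!)^2$. Let $\mathcal C_k$ consist of the $f$ with $|f'(\alpha)|\ge1/B_k$ whose derivatives of order at most $3k+1$ are bounded by $B_k$ on $|x-\alpha|\le1/B_k$. By Cauchy's estimates, each analytic $f$ lies in $\mathcal C_k$ for all large $k$.

For $f\in\mathcal C_k$, the induction step above needs only (2.11) and that $e_{\max(n-k,0)}$ is below a threshold $\eta_k>0$. It yields (2.12) and (2.13) with a constant $C_k$. Both $\eta_k$ and $C_k$ depend only on $k$. Let $k(n)\ge2$ increase to infinity so slowly that, for large $n$,
$$k(n)<n,\qquad2^{k(n)-n}<\eta_{k(n)},\qquad C_{k(n)}\le n.$$
If $e_0\le1/4$, then (2.11) implies $e_j\le2^{-j}$. So the induction step succeeds for all $n\ge n_0(f)$. It succeeds for the finitely many earlier $n$ if $e_0$ is small.

Fix $k$. A longer memory only decreases $\Pi_n$, so (2.14) holds for large $n$ with $n^2$ in place of $C$. By (2.11), for every $\eta>0$ we eventually have $2n^2\le e_n^{-\eta}$. For $1<p<p_k$, the right sides of (2.7) and (2.15), evaluated at $p$, exceed $p+\eta$ if $\eta$ is small. The last induction in the preceding proof now gives $R$-order at least $p$. Let $p\to p_k$ and $k\to\infty$. $\square$

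## 3. Optimality of the Order $1+\sqrt6$

An *alternating method* receives a starting point and evaluates
$$f(\xi_1),\ f'(\xi_2),\ f(\xi_3),\ f'(\xi_4),\ \ldots$$
at real points. After $2n$ evaluations it returns a real number $x_n$. Each $\xi_i$ and each $x_n$ is an arbitrary function of the starting point and the values already obtained. Partially defined rules are extended arbitrarily. By inserting unused evaluations, we also cover methods which begin with $f'$ or make a fixed number of extra starting evaluations.

**Theorem 3.1.** *For every alternating method there is an entire function $f$, real on $\mathbb R$ and with $|f(z)-z|\le1/4$ for $|z|\le2$, whose simple zero $\alpha\in(-1,1)$ has the following property. For every rational starting point and every $p>1+\sqrt6$,*
$$|x_n-\alpha|>\exp(-p^n)\quad\text{for infinitely many }n.$$
*Hence $1+\sqrt6$ is the largest local $R$-order that an alternating method can have at all simple zeros of real analytic functions.*

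We deduce this from a statement about finitely many steps.

**Proposition 3.2.** *For each $L\ge1$ there is $\varepsilon_L>0$ such that the following holds for $0<\varepsilon<\varepsilon_L$. Let $F,\chi$ be real polynomials with $F(0)=0$ and $\chi(0)=1$, and with $\frac12\le F'\le2$ and $|\chi'|\le1$ on $[-1,1]$. Fix an alternating method and its starting point. Then there is a polynomial $q$ of degree at most $3L+1$, with coefficients in $[-1,1]$, such that $G=F+\varepsilon\chi q$ has a zero in $[-1,1]$ at distance at least $\varepsilon^{2\lambda^L}$ from each of the points $\xi_1,\dots,\xi_{2L},x_L$ computed for $G$.*

To prove it, suppose that there is a sequence of counterexamples with $\varepsilon\to0$, and take their ultraproduct along a nonprincipal ultrafilter. By Łoś's theorem we obtain a counterexample over an ultrapower $K$ of $\mathbb R$, with $\varepsilon$ infinitesimal. The intermediate and mean value theorems remain valid.

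Let $\mathcal O$ be the ring of finite elements of $K$, and let $v:K^\times\to K^\times/\mathcal O^\times$ be its valuation, written additively, with $v(0)=\infty$. Thus $v(a)\ge0$ means that $a$ is finite, and $v(a)>0$ that $a$ is infinitesimal. Real powers make the value group an ordered real vector space. We write a real number $r$ for $r\,v(\varepsilon)$.

Put $\xi_{2L+1}=x_L$ and treat it as one more function node. Let $V_i$ consist of the $g\in\mathcal O[x]$ of degree at most $3L+1$ for which $\chi g$ gives zero in each of the first $i$ evaluations. Elimination with pivots of least valuation shows that $V_i$ has a finite basis over $\mathcal O$. For the infinitesimal zero $\alpha$ of $G$, set
$$d_i=1+\min_{g\in V_i}v(g(\alpha)),\qquad T_i=2+\min_{g_1,g_2\in V_i}v\big((g_1g_2'-g_1'g_2)(\alpha)\big).$$
The quantity $d_i$ measures how accurately $i$ evaluations determine the zero.

**Lemma 3.3.** *One can choose $q\in V_0$, with coefficients in $[-1,1]$, so that*
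$$v(\xi_{i+1}-\alpha)\le d_i\le d_{i+1}\le T_i\qquad(0\le i\le2L).\tag{3.1}$$

*Proof.* A ball $B=\{x:v(x-a)\ge d\}$ splits into classes $\{x:v(x-b)>d\}$ with $b\in B$. For a nonzero polynomial $g\in K[x]$, the minimum of $v(g(x))$ on $B$ is
$$v_B(g)=\min_j\big(v(g^{(j)}(a))+jd\big).$$
It is attained exactly outside a finite union of classes. Indeed, after rescaling, the standard part of $g$ is a nonzero real polynomial.

Start with $G_0=F$. Suppose that $G_i$, with zero $\alpha_i$, has been chosen. Its first $i$ values determine $\xi_1,\dots,\xi_{i+1}$, and hence $V_i$ and $V_{i+1}$. For the moment define $d_i$ at $\alpha_i$, and put $B_i=\{x:v(x-\alpha_i)\ge d_i\}$. The construction keeps $\alpha_i$ different from $\xi_1,\dots,\xi_i$, so $d_i\ne\infty$. For $g\in V_0$ and $x\in B_i$ we have $v(g(x)-g(\alpha_i))\ge d_i$. Therefore every point of $B_i$ gives the same value of $d_i$.

Take $g\in V_i$ attaining $d_i$, scaled so that its coefficients have modulus at most $1/(2L+1)$. For real $t\in[0,1]$, the functions $G_i+t\varepsilon\chi g$ share their first $i$ values. Their derivatives lie in $[1/3,3]$ on $[-1,1]$. By the mean value theorem, their zeros lie in pairwise different classes of $B_i$.

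Choose $G_{i+1}$ among these functions so that, for every $l\le i$, the polynomial $x-\xi_{l+1}$ and all members of a fixed basis of $V_{l+1}$ attain $v_{B_l}$ at $\alpha_{i+1}$. If $B_l=B_i$, this excludes finitely many $t$. If $B_l\ne B_i$, then $B_i$ lies in the class of $\alpha_i$ in $B_l$, and the condition is inherited. We get $d_{i+1}\ge d_i$ and $B_{i+1}\subset B_i$.

Let $G=G_{2L+1}$. Its zero $\alpha$ lies in every $B_i$, and the first two inequalities of (3.1) follow. Let $g_1,g_2$ attain $T_i$. After interchanging them if necessary and subtracting a finite multiple of $g_1$ from $g_2$, we may assume $g_2\in V_{i+1}$. Then
$$T_i\ge1+\min\{v(g_2(\alpha)),\ d_i+v(g_2'(\alpha))\}\ge1+v_{B_i}(g_2)\ge d_{i+1}.$$
The last inequality follows by expanding $g_2$ in the chosen basis. $\square$

Move the origin to $\alpha$, and call $\max(0,v(\xi))$ the *scale* of a node $\xi$. A *configuration* at stage $i$ consists of a multiset $Z$ and a set $Y$ of nodes, with at most $3L$ entries altogether, such that:

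- each function node among $\xi_1,\dots,\xi_i$ is in $Z$;
- each derivative node among them is in $Y$ or occurs at least twice in $Z$;
- the points of $Y$ have distinct positive scales.

Its *weight* $W$ is 1 plus the sum of the scales of all entries. To *double* a point of $Y$ is to remove it from $Y$ and put it twice into $Z$. This increases $W$ by its scale.

For $y\in Y$, let $\nu(y)$ be the number of entries of larger scale. The *index* of $y$ is the integer $\mu$, if there is one, for which
$$\mu+\nu(y)+\sum_{z\in Z,\ v(z)=v(y)}\frac y{y-z}\quad\text{is infinitesimal.}\tag{3.2}$$
A point that also lies in $Z$ has no index. Call $y$ *critical* if it has an index $\mu\ge1$.

A critical point shares its scale with a point of $Z$. An additional entry of larger scale lowers an index by one, and an entry of smaller scale leaves it unchanged. Hence an existing point of $Y$ can become critical only when a point of its own scale enters $Z$.

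**Lemma 3.4.** *Given a configuration at stage $i$, let $\bar s,\bar t$ be the largest scales in $Z,Y$ (zero for an empty set), and put $c=\max(0,\bar t-\bar s)$.*

(a) *If no point has index 1, then $d_i\le W-c$.*

(b) *If no point has index 2, then $T_i\le W+\min(W,d_i)$.*

(c) *If there is just one critical point, of scale $u$, then $d_i\le W+u-c$.*

*Proof.* Let $\omega=\prod_{z\in Z}(x-z)/\max(1,|z|)$. It has finite coefficients, and $v(\omega(0))$ is the sum of the scales in $Z$. List $Y$ as $y_1,\dots,y_b$, with scales $t_1>\dots>t_b$, and put
$$\Sigma=\sum t_j,\qquad\Delta=\sum(j-1)t_j,\qquad\kappa_j=y_j\frac{(\chi\omega)'(y_j)}{(\chi\omega)(y_j)}.$$
Let $m\in\{1,2\}$ and suppose that no point has index $m$. For $g=\sum_{l=0}^{b+m-1}a_lx^l\in\mathcal O[x]$, we have $\omega g\in V_i$ provided that
$$\sum_l\frac{(l+\kappa_j)y_j^l}{\max(1,|\kappa_j|)}\,a_l=0\qquad(1\le j\le b).\tag{3.3}$$
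If $y_j\in Z$, we use the row $(y_j^l)_l$ instead.

The entry in row $j$ and column $l$ has valuation at least $lt_j$. By (3.2), equality holds for $l=m+j-1$. In the minor on the columns $m,\dots,m+b-1$, the diagonal term has strictly least valuation, by the rearrangement inequality. This minor therefore has valuation $\Delta+m\Sigma$.

Every $b\times b$ minor has valuation at least $\Delta+c$. Indeed, a term which avoids column 0 has valuation at least $\Delta+\Sigma$. The entry of row $j$ in column 0 has valuation at least $\max(0,t_j-\bar s)$. A term containing it has valuation at least
$$\Delta+\sum_{l<j}(t_l-t_j)+\max(0,t_j-\bar s)\ge\Delta+c.$$

Solve (3.3) by Cramer's rule, using a minor of least valuation. This gives $m$ solutions with finite entries. Their determinant in the coordinates $a_0,\dots,a_{m-1}$ is, up to sign, the minor on the columns $m,\dots,m+b-1$ divided by the chosen minor. Its valuation is at most $m\Sigma-c$. For $m=1$ this proves (a), and for $m=2$ it gives $T_i\le2W$.

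For $m=2$, now delete column 0. All remaining minors have valuation at least $\Delta+\Sigma$, so there is a finite solution with $a_0=0$ and $v(a_1)\le\Sigma$. Pairing $\omega g$ with a polynomial attaining $d_i$ gives $T_i\le W+d_i$. This proves (b).

For (c), double the critical point, which leaves $c$ unchanged, and apply (a). $\square$

**Lemma 3.5.** *We have $d_{2n}\le1.2\,\lambda^n$ for $0\le n\le L$.*

*Proof.* Put $\beta=\sqrt6/3=0.81649\ldots$, so that $1+3\beta=\lambda$ and $2+\beta=\lambda\beta$. Define the increasing function
$$\varphi(a,b)=\min(a+\beta b,\ \beta a+b)=\min(a,b)+\beta\max(a,b).$$
At stage $2n$, measure all quantities in units of $\lambda^n$, and write $d=d_{2n}$. We construct a configuration, with weight $W$ and largest scale $\sigma$, such that:

(I) $\varphi(W,d)\le1+\beta$, $\ W\le1.27$ and $W+\sigma\le1.85$.

(II) $\sigma\le0.65$, all scales in $Z$ are at most $0.35$, and at most one scale in $Y$ exceeds $0.19$.

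(III) At most one point is critical. If its index is at least 2, then $W\le0.94$ and $\sigma\le0.35$.

For $n=0$, take the empty configuration, with $W=d=1$.

These conditions give $d\le W+0.35$ by Lemma 3.4. Together with (I), this yields
$$d\le1+\frac{0.35}{1+\beta}<1.2,\qquad W+d\le2.05,\qquad W+2d\le3.24.\tag{3.4}$$
For the second bound, use $W+d=\varphi+(1-\beta)\max(W,d)$. For the third, use $W+2d=\varphi+(2-\beta)d$ if $d\ge W$, and $d\le1$ otherwise. In particular, (I)–(III) imply the lemma.

Throughout the induction step we keep the unit $\lambda^n$ and use (3.1) and Lemma 3.4 freely.

*The function evaluation.* Add the new node, of scale $s\le d$, to $Z$. Put $e=d_{2n+1}$. Let $W_1$ and $s_1$ denote the weight and the largest scale in $Z$ after any doublings made below. We claim that one of two situations results.

**(A)** No point is critical, a scale common to $Y$ and $Z$ is at most $0.35$, and
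$$W_1\le2.16,\quad e\le2.05,\quad W_1+s_1\le3.24,\quad W_1+2\sigma\le3.39,$$
$$(1+\beta)W_1+s_1+\beta e\le\lambda(1+\beta).\tag{3.5}$$

**(B)** Only one point $y_0\in Y$, of scale $u\le s_1$, can be critical. The other scales in $Y$ are at most $0.35$. Componentwise,
$$(W_1,s_1,u,e)\le(1.88,\,0.94,\,0.35,\,2.23)\quad\text{or}\quad(W_1,s_1,u,e)\le(1.85,\,0.65,\,0.65,\,2.05).$$

There are four cases.

1. Let $s\le0.35$. At most two points are now critical, and we double them. By (II), $W_1\le W+0.35+0.35+0.19=W+0.89$ and $s_1\le0.35$. If no point had index 2, then $e\le W+d\le2.05$. Otherwise $e\le W_1\le1.83$. The left side of (3.5) is below 6, and (A) follows from (I) and (II).

2. Let $s>0.35$, suppose that no point of $Y$ has scale $s$, and suppose that no index was 2 or more. Then no critical point remains. We have $W_1\le W+d$, $s_1\le d$ and $e\le W+\min(W,d)$. If $W\le d$, the left side of (3.5) is at most
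$$(1+3\beta)W+(2+\beta)d=\lambda\varphi(W,d).$$
If $d\le W$, it is at most
$$(1+2\beta)W+(2+2\beta)d=\lambda\varphi(W,d)-(1-\beta)(W-d).$$
Together with (3.4), this gives (A).

3. Let $s>0.35$, and suppose that some $y_0$ had index at least 2. Then $\sigma\le0.35$, $s\le d\le W\le0.94$ and $e\le W_1+u$. This is the first form of (B).

4. Let $s>0.35$ be the scale of some $y_0\in Y$. By (III), no index was 2 or more. Hence $e\le W+d$, and a previously critical point is no longer critical. Also $W_1\le W+\sigma\le1.85$. This is the second form of (B).

*The derivative evaluation.* Let the new node $y$ have scale $t\le e\le2.23$. To *insert* $y$ means to put it into $Y$ if $t>0$, and twice into $Z$ if $t=0$. Primes will denote quantities at stage $2n+2$.

In every case below, the scales in $Z$ stay at most $1.2<0.35\lambda$. The old scales in $Y$ are at most $0.65<0.19\lambda$, and $t<0.65\lambda$. Thus (II) is preserved, and $\sigma'\le\max(t,1.2)$. For (I), it suffices to check that
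$$\varphi(W',d')\le\lambda(1+\beta)=6.2659\ldots,\qquad W'\le4.38,\qquad W'+\sigma'\le6.38.\tag{3.6}$$
For (III), it suffices to leave at most one critical point, and to have $W'\le3.24$ and $t\le1.2$ whenever its index can be 2 or more.

(A1) *Situation (A), and $t$ is the scale of some $\tilde y\in Y$.* If $t\le0.35$, double $\tilde y$ and put $y$ twice into $Z$. Then $W'\le W_1+3t\le3.21$.

If $t>0.35$, no point of $Z$ has scale $t$. If $y=\tilde y$, change nothing. Otherwise the numbers $2y/(y-\tilde y)$ and $2\tilde y/(\tilde y-y)$ have sum 2, so one of them is positive. Let the point in its numerator belong to $Y$, and put the other point twice into $Z$. By (3.2), the former is not critical. Here $W'\le W_1+2\sigma\le3.39$.

In all these cases no point is critical, so $d'\le W'\le3.39<\lambda$, and (3.6) holds.

(A2) *Situation (A), and $t$ is not a scale in $Y$.* Insert $y$. If $t>s_1$, no point is critical, and Lemma 3.4(a) gives
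$$(W',d')\le(W_1+e,\ W_1+s_1).$$
If $t\le s_1$, only $y$ can be critical, and $d'\le T_{2n+1}$ gives
$$(W',d')\le(W_1+s_1,\ W_1+e).$$
In this second case $W'\le3.24$ and $t\le1.2$. In both cases (3.5) bounds $\varphi(W',d')$, while $W'\le4.21$ and $W'+\sigma'\le6.26$.

(B1) *Situation (B), and $t$ is the scale of some $\tilde y\in Y$.* Put $y$ twice into $Z$, and double $\tilde y$ unless $\tilde y=y_0$. Only $y_0$ can be critical. We have $t\le0.65$ and
$$W'\le W_1+\max(2u,1.05)\le3.15,\qquad d'\le W'+u\le3.80.$$

(B2) *Situation (B), and $t\le s_1$ is not a scale in $Y$.* We first bound $d'$. If $y_0$ does not have index 2, then $d'\le T_{2n+1}\le2W_1$. If it has index 2, use an auxiliary configuration with $y$ twice in $Z$. For $t>u$, the index of $y_0$ drops to 0, so $d'\le W_1+2s_1$. For $t<u$, double $y_0$ as well, obtaining $d'\le W_1+3u$.

For the next stage, insert $y$ and double $y_0$. Only $y$ can be critical, $t\le0.94$, and $W'\le W_1+s_1+u$. Thus $(W',d')\le(3.17,3.76)$ or $(3.15,3.80)$, according to the form of (B).

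(B3) *Situation (B), and $t>s_1$ is not a scale in $Y$.* Insert $y$, which is not critical. Let $\mu$ be the index of $y_0$ before the insertion, if it has one.

- If $\mu=1$, no critical point remains, and $(W',d')\le(W_1+e,W_1+s_1)\le(4.11,2.82)$.
- If $\mu=2$, then $t\le e\le W_1$, and $y_0$ now has index 1. Lemma 3.4(c) gives $(W',d')\le(2W_1,W_1+s_1+u)\le(3.76,3.17)$.
- Otherwise $t\le e\le W_1$, and Lemma 3.4(a) gives $d'\le W_1+s_1$. Now double $y_0$. No critical point remains and $W'\le2W_1+u$. Thus $(W',d')\le(4.11,2.82)$ or $(4.35,2.50)$.

Each numerical pair in (B1)–(B3) has $\varphi<6.26$, and in each case $W'\le4.35$ and $W'+\sigma'\le6.34$. This proves (3.6) and completes the induction. $\square$

*Proof of Proposition 3.2.* By Lemmas 3.3 and 3.5, $v(\xi_i-\alpha)\le1.2\lambda^L<2\lambda^L$ for $i\le2L+1$. Hence $|\xi_i-\alpha|>\varepsilon^{2\lambda^L}$, and the supposed counterexample over $K$ is not one. $\square$

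*Proof of Theorem 3.1.* All functions below satisfy $|f(z)-z|\le1/4$ on $|z|\le2$. By Cauchy's estimate, $|f'-1|\le1/4$ on $[-1,1]$, so each has a unique zero there, of modulus at most $1/4$.

Let $f_0$ be a real polynomial satisfying the first bound strictly, with zero $\alpha_0$. Let $E_0$ be a finite real set not containing $\alpha_0$. Fix a starting point, $p>\lambda$ and $R\ge2$. Choose $L$ with
$$A:=2+(2L+1)\big(2+(12L+12)\lambda^L\big)<p^L.$$
For a sufficiently small $\rho_0>0$, put $\rho_j=\rho_0^{A^j}$. We construct polynomials $f_j$ with zeros $\alpha_j$, and increasing finite sets $E_j$ containing the first $2jL$ nodes used for $f_j$, such that
$$\prod_{\xi\in E_j}\min(1,|\xi-\alpha_j|)\ge\rho_j,\qquad(R+2)^{|E_j|}\le\rho_j^{-1}.\tag{3.7}$$

Given $f_j$, write $\rho=\rho_j$ and $x=\alpha_j+\rho^2w$, and set
$$F(w)=\rho^{-2}f_j(x),\qquad\chi(w)=\prod_{\xi\in E_j}\Big(\frac{x-\xi}{\alpha_j-\xi}\Big)^2,\qquad\varepsilon=\rho^{6L+6}.$$
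By (3.7), $|\chi'|\le2|E_j|\rho(1+\rho)^{2|E_j|}\le1$ on $[-1,1]$. With the earlier values fixed, the continuation of the run is an alternating method in the variable $w$. Apply Proposition 3.2 to it, and put
$$f_{j+1}(x)=f_j(x)+\rho^2\varepsilon\chi(w)q(w).$$
The correction vanishes doubly on $E_j$, so the earlier part of the run is unchanged. For complex $|x|\le R$ we have $|\chi|\le\rho^{-4}$ and $|q|\le\rho^{-6L-3}$, so the correction is at most $\rho$ there.

Form $E_{j+1}$ by adding the $2L$ new nodes and $x_{(j+1)L}$. The zero moves by at most $\rho^2$, so the old factors in (3.7) have product at least $2^{-|E_j|}\rho\ge\rho^2$. Each new factor is at least $\rho^2\varepsilon^{2\lambda^L}$. Hence (3.7) holds for $j+1$.

For large $j$ and $n=jL$, we conclude that
$$|x_n-\alpha_j|\ge\rho_0^{A^j}>2\exp(-p^n).\tag{3.8}$$
The total change $f_j-f_0$ is at most $2\rho_0$ on $|z|\le R$ and vanishes doubly on $E_0$.

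Now list the pairs consisting of a rational starting point and a rational $p>\lambda$, each infinitely often. Beginning with $f_0(z)=z$ and $E_0=\emptyset$, carry out this construction for each pair in turn. Pass the final polynomial and set to the next round, and let $R$ and $n$ tend to infinity. Choose the successive $\rho_0$ so small that they are summable, that the bound $1/4$ is kept, and that after each instance of (3.8) the zero moves in total by less than $\exp(-p^n)$.

The limit $f$ is entire and reproduces every recorded value. It therefore has the required property. The last assertion of the theorem follows from this and Theorem 2.3. $\square$

## 4. Algorithm and Comparison

**Algorithm 4.1.**

*Step 1.* Choose $k\ge2$, an average $M$, a tolerance and $x_0$. Compute $x_0^*$ by a Newton step, and set $n=0$.

*Step 2.* Evaluate $f'$ at $y_n=M(x_n,x_n^*)$. Solve (2.3) for $P_n$ and $N_n$. The two linear systems have the same matrix, of size at most $2k$.

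*Step 3.* Compute $x_{n+1}$ by (2.4) and evaluate $f(x_{n+1})$. Stop if this value is zero or if $|x_{n+1}-x_n|$ is below the tolerance.

*Step 4.* Compute $x_{n+1}^*$ by (2.5) and (2.6), increase $n$ by one, and return to Step 2.

Table 1 lists theoretical orders $p$ and efficiencies $p^{1/\theta}$, where $\theta$ is the number of evaluations per step.

**Table 1**

| Method | Values of $f$, $f'$ | Order | Efficiency |
|---|---|---|---|
| Newton (1.1) | 1, 1 | 2 | 1.414 |
| Method (1.2) and its variants in [6] | 1, 1 | 2.414 | 1.554 |
| Hybrid method of [6] | 3, 1 | 3.562 | 1.374 |
| Best possible with coinciding nodes [2] | 1, 1 | 3 | 1.732 |
| Theorem 2.1, $k=2$ | 1, 1 | 3.236 | 1.799 |
| Theorem 2.1, $k=3$ | 1, 1 | 3.392 | 1.842 |
| Theorem 2.1, $k=4$ | 1, 1 | 3.433 | 1.853 |
| Theorem 2.3 | 1, 1 | 3.449 | 1.857 |

**Remark 4.2.** The efficiency $1.5271$ reported in [6] counts three evaluations, whereas that method evaluates $f(x_n)$, $f'(y_n)$, $f(x_n^*)$ and $f(x_n^{**})$. The present methods are more efficient under either count. Two of our steps use two values of $f$ and two of $f'$, and already have order at least $6+2\sqrt5>10.47$ for $k=2$.

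**Remark 4.3.** The optimality in Theorem 3.1 concerns alternating methods. Other evaluation patterns have other limits; for example, interpolation of function values alone gives efficiencies approaching 2 [10]. All our results assume exact arithmetic.

## 5. Conclusion

The function values spent on the secant step of [6] can be replaced by information from earlier steps. For sufficiently smooth $f$, the resulting methods use one function value and one derivative value per step and exceed the bound 3 that holds for coinciding nodes. For simple zeros of real analytic functions, the optimal $R$-order of deterministic alternating methods is exactly $1+\sqrt6$.
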